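# Keyless Covert Communication With Mismatched Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when covert communication over binary-input discrete memoryless channels is possible at key rate zero if the receiver must use a given decoding metric. With an optimal decoder, the answer depends on the warden only through the Kullback–Leibler divergence $d$ that one pulse creates at its output. Under mismatch, let $\Gamma$ be the number of nats per pulse achieved by the pulse position modulation (PPM) scheme of Zhang and Tan, which is the divergence of a tilted output distribution. We work in the square-root regime with a positive, non-degenerate metric, and prove a converse for all codes. Against every warden, a key is needed once $d$ reaches the order-two Rényi divergence of the same tilted distribution. Against an explicit class of wardens, keyless communication is possible if and only if $d\le\Gamma$, and at $d=\Gamma$ the keyless capacity equals the PPM throughput. This holds even when keyed codes carry more than $d$ nats per pulse, so message bits cannot always replace key bits. For ternary outputs with three distinct metric ratios, we determine exactly which wardens have threshold $\Gamma$. Finally, we give a three-input receiver that has positive covert capacity but needs a key against every warden in the square-root regime, however noisy.

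## I. Introduction

In covert communication, a sender delivers a message while a warden remains unsure whether anything was sent. The throughput obeys a square-root law [1], whose constant is known for discrete memoryless channels [3], [4]. Many schemes rely on a shared secret key, but the key can be dropped when the receiver has the better channel [2], [3].

For binary inputs the rule is simple. Call a non-innocent input a *pulse*, and let $d$ be the Kullback–Leibler (KL) divergence between the warden's output distributions with and without a pulse. Hiding a pulse takes $d$ nats of randomness, which may come from the message or from the key. Key rate zero therefore suffices exactly when a pulse can carry $d$ nats of message.

Zhang and Tan [5] studied covert communication with a decoder that must maximize a given metric. Their pulse position modulation (PPM) scheme carries $\Gamma$ nats per pulse, for a single-letter quantity $\Gamma$, and takes the remaining $[d-\Gamma]^+$ nats from the key. Their upper bound concerns the throughput with an unrestricted key. This suggests two questions: (i) *When can a mismatched decoder do without a key?* (ii) *If some code carries more than $d$ nats per pulse, can the message replace the key, as it does in the matched case?*

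One might expect (i) to be as hard as finding the covert mismatch capacity. We show that it has a single-letter answer for a broad class of wardens, and that the answer to (ii) is no. Our contributions are as follows. The first three concern binary inputs and assume the non-degeneracy condition (3).

- We prove an outer bound on the throughput and key rate that holds for every warden (Theorem 1). It places the keyless threshold between the KL divergence $\Gamma$ and the order-two Rényi divergence $\Gamma_2$ of one tilted distribution (Theorem 2).
- For wardens that we call *sensitive*, the threshold is exactly $\Gamma$. At the threshold, the lower bound of [5] is the keyless capacity. Above it, the key per message nat used in [5] is optimal up to a factor that depends only on the receiver (Theorem 2).
- For some receivers, a two-layer code is keyless beyond $\Gamma$ against other wardens (Theorem 3). Two wardens with the same $d$ can then differ in whether they force a key (Corollary 1). For ternary outputs with three distinct metric ratios, we characterize when the threshold is $\Gamma$ (Theorem 4).
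- For larger input alphabets, under an analogous non-degeneracy condition, we find the worst-case threshold and characterize the receivers that need a key against every warden (Theorem 5).

We do not determine the threshold in the cases where it exceeds $\Gamma$. Strictly below the threshold, we only bound the keyless capacity.

### A. Technical challenges and solutions

The usual converse for the key counts randomness: message and key together must supply $d$ nats per pulse. By Corollary 1, this cannot give our threshold, even if the covert mismatch capacity is known exactly. We use covertness to constrain the geometry of the codebook instead.

- First, we replace the warden by a test channel on the *receiver's* output alphabet. If the code is covert and keyless, the test output is close to the receiver's background noise. A sequential coupling then shows that pure noise already resembles the test output of some codeword. That codeword barely overlaps the transmitted one, and it wins whenever the test channel gives pulses a higher mean score than the true channel does.
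- Second, at the threshold the two mean scores are equal. We show that any throughput above $\Gamma$ can be turned into a strict advantage for the competitor, by resampling it from the posterior of a slightly better test channel.

### B. Related works

For optimal decoders, Bloch [3] found the key rate needed at covert capacity, and Bounhar, Sarkiss and Wigger [6] gave the full tradeoff between key and throughput. Bloch and Guha [7] showed that PPM is optimal in that setting. The closest work to ours is [5]. To our knowledge, no converse on the key beyond counting has been given for mismatched decoders.

For ordinary mismatched decoding, Merhav *et al.* [9] proved a converse for independently drawn codewords. Theorem 1 gives a conclusion of this kind for all codes, with covertness taking the place of independence. The mismatch capacity per unit cost was studied in [10]. Superposition coding is known to improve on independent codewords [11], [12], even for binary inputs [13], and Theorem 3 adapts that idea. Single-letter upper bounds on the mismatch capacity appear in [14], [15]. Merhav [16] studies soft covering by random codes with a mismatched *detector*, whereas our warden is optimal.

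Our converse uses three known tools: the tensorization argument for less noisy channels [17], Marton's sequential coupling [18], and the genie method of Somekh-Baruch [15].

### C. Outline

Sections II and III fix the notation and the model, and Section IV states the results. Sections V and VI prove the upper and lower bounds. The appendices derive their consequences.

## II. Preliminaries

All alphabets are finite and logarithms are natural. We write $\mathbb D$ for the KL divergence, $\chi_2$ for the chi-squared divergence, $\mathbf 1_y$ for the point mass at $y$, and $\mathrm{wt}(\mathbf x)$ for the number of non-zero entries of $\mathbf x$. A binary vector is identified with its support.

A pair $(P_0,V)$ with $V\ll P_0$ denotes the channel whose output law is $P_0$ for input $0$ and $V$ for input $1$. Define
$$\phi_V(p)\triangleq\mathbb D\big((1-p)P_0+pV\,\big\|\,P_0\big),\qquad \tau_V\triangleq\tfrac12\|V-P_0\|_1 .$$
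Thus $\phi_V(p)$ measures how visible a pulse is when it is sent with probability $p$. The function $\phi_V$ is convex, it is asymptotic to $\chi_2(V\|P_0)p^2/2$ as $p\to0$, and
$$2\tau_V^2p^2\le\phi_V(p)\le\chi_2(V\|P_0)\,p^2. \tag{1}$$
If a random vector $\mathbf X$ is sent through this channel with output $\tilde{\mathbf Y}$, then
$$I(\mathbf X;\tilde{\mathbf Y})+\mathbb D(P_{\tilde{\mathbf Y}}\|P_0^{\otimes n})=\mathbb E[\mathrm{wt}(\mathbf X)]\;\mathbb D(V\|P_0). \tag{2}$$

## III. Problem setting

### A. Model

We use the model of [5]. The receiver's channel is $(P_0,P_1)$ and the warden's is $(Q_0,Q_1)$, where $P_1\ll P_0$, $Q_1\ll Q_0$ and $Q_1\neq Q_0$. After deleting unused symbols, $P_0$ and $Q_0$ have full support. Put
$$d\triangleq\mathbb D(Q_1\|Q_0),\qquad \phi_Q(p)\triangleq\mathbb D\big((1-p)Q_0+pQ_1\|Q_0\big),\qquad t_\delta\triangleq\sqrt{2\delta/\chi_2(Q_1\|Q_0)} .$$

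### B. Code and mismatched decoder

The message $M\in\mathcal M$ and the key $K\in\mathcal K$ are independent and uniform. A deterministic encoder sends $\mathbf X=\mathbf x(M,K)\in\{0,1\}^n$. The decoder knows $K$ and uses a given positive metric $\mathsf q$. Equivalently, it selects the message whose codeword maximizes the *score*
$$S(\mathbf x,\mathbf y)\triangleq\sum_{i=1}^n x_i\,\ell(y_i),\qquad \ell(y)\triangleq\log\frac{\mathsf q(1,y)}{\mathsf q(0,y)} .$$
Ties count as errors.

We call $(P_0,P_1,\mathsf q)$ the *receiver*. Write $\mu_V\triangleq\mathbb E_V[\ell]$, $\mu_0\triangleq\mu_{P_0}$ and $\mu\triangleq\mu_{P_1}$. The receiver is *non-degenerate* if
$$\mu_0<\mu<\max_y\ell(y). \tag{3}$$
The first inequality says that the lower bound of [5] is positive. The second then holds whenever $P_1$ has full support, but it excludes the erasures-only metric. We assume (3) throughout, except in Section IV-E and Appendix C.

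### C. Keyless covert mismatch capacity

Let $\epsilon_n$ be the maximal error probability over messages and keys. Let $\delta_n\triangleq\mathbb D(P_{\mathbf Z}\|Q_0^{\otimes n})$, where $\mathbf Z$ is the warden's observation.

**Definition 1.** Fix $\delta>0$. A pair $(R,R_K)$ is *achievable* if some sequence of codes satisfies
$$\liminf\frac{\log|\mathcal M|}{\sqrt n}\ge R,\quad \limsup\frac{\log|\mathcal K|}{\sqrt n}\le R_K,\quad \limsup\delta_n\le\delta,\quad \epsilon_n\to0 .$$
The *covert mismatch capacity* $\mathsf C_{\mathsf q,\delta}$ is the supremum of $R$ over achievable pairs. The *keyless capacity* $\mathsf C^0_{\mathsf q,\delta}$ is the supremum of $R$ such that $(R,0)$ is achievable.

A keyless code may thus use $o(\sqrt n)$ nats of key, and our converses allow for this.

## IV. Main results

By (3), there is a unique $s>0$ for which the tilted distribution $P_*(y)\propto P_0(y)e^{s\ell(y)}$ has mean score $\mu$. Let $L_*\triangleq P_*/P_0$, $\phi_*\triangleq\phi_{P_*}$, $\tau_*\triangleq\tau_{P_*}$, $\chi_*\triangleq\chi_2(P_*\|P_0)$, and
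$$\Gamma\triangleq\mathbb D(P_*\|P_0),\qquad \Gamma_2\triangleq\log(1+\chi_*). \tag{4}$$
Then $0<\Gamma<\Gamma_2$, and
$$\Gamma=\mathbb E_{P_1}[\log L_*]=\sup_{s\ge0}\big\{s\mu-\log\mathbb E_{P_0}[e^{s\ell}]\big\}\le\mathbb D(P_1\|P_0).$$
In this notation, [5, Theorem 1] states that
$$(R,R_K)=\big(t_\delta\Gamma,\ t_\delta[d-\Gamma]^+\big)\quad\text{is achievable.} \tag{5}$$

### A. Upper bound

We compare the warden with the tilted channel through
$$\rho\triangleq\inf_{0<p\le1}\frac{\phi_Q(p)}{\phi_*(p)}. \tag{6}$$
By (1), $\rho>0$. Taking $p=1$ gives $\rho\le d/\Gamma$.

**Theorem 1 (Upper bound).** *For every non-degenerate receiver there are constants $c,C>0$ such that the following hold for every warden and every $\delta>0$.*

1. *If $\rho>1$, every achievable pair satisfies $R_K\ge c\min\{\rho-1,1\}\,R$.*
2. *If $\rho\le1$, let $\bar\Gamma\triangleq\Gamma+C(1-\rho)^{1/3}$. Then $\mathsf C^0_{\mathsf q,\delta}\le t_\delta\bar\Gamma$, and $\mathsf C^0_{\mathsf q,\delta}=0$ if $d>\bar\Gamma$.*

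The proof is in Section V.

### B. The keyless threshold

**Definition 2.** A warden is *sensitive* for a given receiver if $\rho=d/\Gamma$, that is, if
$$\phi_Q(p)/d\ \ge\ \phi_*(p)/\Gamma\qquad\text{for all }p\in[0,1]. \tag{7}$$

This is a condition on the shape of $\phi_Q$ and not on its size. Let $Q^\theta$ be the warden whose observations are independently erased with probability $1-\theta$. Then $\phi_{Q^\theta}=\theta\phi_Q$, so erasures scale $d$ and preserve sensitivity.

**Theorem 2.** *Fix a non-degenerate receiver and $\delta>0$.*

1. *For every warden, $\mathsf C^0_{\mathsf q,\delta}\ge t_\delta\Gamma$ if $d\le\Gamma$, and $\mathsf C^0_{\mathsf q,\delta}=0$ if $d\ge\Gamma_2$.*
2. *For every sensitive warden, $\mathsf C^0_{\mathsf q,\delta}>0$ if and only if $d\le\Gamma$. In that case*
$$t_\delta\Gamma\ \le\ \mathsf C^0_{\mathsf q,\delta}\ \le\ t_\delta\big[\Gamma+C(1-d/\Gamma)^{1/3}\big].$$
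*If $d>\Gamma$, the infimum of $R_K/R$ over achievable pairs with $R>0$ lies between $c'(d/\Gamma-1)$ and $d/\Gamma-1$. The constants $C,c'>0$ depend only on the receiver.*
3. *A warden is sensitive whenever*
$$\mathbb D(Q_0\|Q_1)\le\frac{\tau_*^2}{4\chi_*}\,\mathbb D(Q_1\|Q_0). \tag{8}$$
*This holds for $Q_0=\mathrm{Bern}(\alpha)$ and $Q_1=\mathrm{Bern}(\beta)$ when $\beta\le1/2$ and $\beta/\alpha$ is large enough. Sensitive wardens exist for every $d>0$.*

The proof is in Appendix A. We make three remarks.

1. The warden $(P_0,P_*)$ is sensitive and has $d=\Gamma$. Hence, for every non-degenerate receiver, the lower bound of [5] is exactly the keyless capacity against this warden.
2. A bound $d\le d_0$ on the warden guarantees keyless communication if and only if $d_0\le\Gamma$.
3. In the matched case $P_*=P_1$, and $\Gamma$ is the threshold found in [3].

### C. Lower bound

For $p\in(0,1)$, define
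$$g(p)\triangleq\mathbb E_{P_*}[\log(1-p+pL_*)]-\mathbb E_{P_1}[\log(1-p+pL_*)]. \tag{9}$$
The integrand is a strictly convex function of $\ell$, and $\ell$ has the same mean under both laws. So $g(p)>0$ indicates that the score of a true pulse is less dispersed than the score of a tilted one.

**Theorem 3 (Lower bound).** *Fix a non-degenerate receiver and $p\in(0,1)$ with $g(p)>0$. For every $a>0$ there is $b>0$ such that $\mathsf C_{\mathsf q,\delta}\ge t_\delta(\Gamma+b)$ for every warden and every $\delta>0$. This throughput is achievable with $|\mathcal K|=1$ if*
$$\phi_Q(p)\le\phi_*(p)-a\qquad\text{and}\qquad d<\Gamma+b .$$

The proof is in Section VI. Combining the two bounds answers question (ii).

**Corollary 1.** *Suppose that the receiver is non-degenerate and $g(p)>0$ for some $p\in(0,1)$. Then there is $b>0$ such that, for every $d\in(\Gamma,\Gamma+b)$:*

1. *the warden $Q_0=\mathrm{Bern}(e^{-d})$, $Q_1=\mathrm{Bern}(1)$, whose divergence is $d$, has $\mathsf C^0_{\mathsf q,\delta}>0$;*
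2. *every sensitive warden with divergence $d$ has $\mathsf C^0_{\mathsf q,\delta}=0$, although $\mathsf C_{\mathsf q,\delta}>t_\delta d$.*

In the second case the message alone has more entropy than is needed to hide the pulses, and a key of positive rate is still required.

### D. Ternary-output channels

For a warden $Q$ with $d>\Gamma$, define its *threshold* $d_{\rm crit}$ as the supremum of $\theta d$ over those $\theta\in(0,1]$ for which the keyless capacity against $Q^\theta$ is positive. Theorem 2 gives $\Gamma\le d_{\rm crit}\le\Gamma_2$.

**Theorem 4.** *Consider a non-degenerate receiver with three outputs on which $\ell$ takes distinct values, and let $y_\circ$ be the output with the middle value. A warden with $d>\Gamma$ has $d_{\rm crit}=\Gamma$ if and only if it is sensitive or $P_1(y_\circ)\le P_*(y_\circ)$.*

Corollary 1 and Theorem 4 are proved in Appendix B.

**Example 1.** Let $P_0=(\frac13,\frac13,\frac13)$, $P_1=(0,\frac47,\frac37)$, $\mathsf q(0,\cdot)=(1,1,1)$ and $\mathsf q(1,\cdot)=(1,2,4)$. Then $P_*=(\frac17,\frac27,\frac47)$, and
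$$\Gamma=\tfrac{10}7\log2-\log\tfrac73\approx0.143,\qquad\Gamma_2=\log\tfrac97\approx0.251,\qquad\mathbb D(P_1\|P_0)\approx0.416 .$$
An optimal decoder needs no key up to $d\approx0.416$. The given decoder needs one against every warden with $d\ge\Gamma_2$. Its threshold equals $\Gamma$ precisely for the sensitive wardens.

### E. Larger input alphabets

Now let the input alphabet be any finite set containing the innocent symbol $0$. We impose the usual conditions for the square-root law: $P_x\ll P_0$, $Q_x\ll Q_0$, and $Q_0$ is not a mixture of $\{Q_x\}_{x\ne0}$. For $x\neq0$, define
$$\ell_x\triangleq\log\frac{\mathsf q(x,\cdot)}{\mathsf q(0,\cdot)},\quad \mu_x\triangleq\mathbb E_{P_x}[\ell_x],\quad d_x\triangleq\mathbb D(Q_x\|Q_0),\quad \Gamma_x\triangleq\sup_{s\ge0}\big\{s\mu_x-\log\mathbb E_{P_0}[e^{s\ell_x}]\big\}.$$

**Theorem 5.** *Assume that $\mu_x<\max_y\ell_x(y)$ for all $x\ne0$, and consider wardens that satisfy the conditions above.*

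1. *If $d_x\le\Gamma_x$ for some $x$, then $\mathsf C^0_{\mathsf q,\delta}>0$. Conversely, given numbers $d_x>\Gamma_x$ for all $x\neq0$, some warden with these divergences has $\mathsf C^0_{\mathsf q,\delta}=0$.*
2. *We have $\mathsf C^0_{\mathsf q,\delta}=0$ for every warden if and only if $\mu_x\le\mathbb E_{P_0}[\ell_x]$ for all $x\neq0$.*

**Example 2.** Take inputs $\{0,1,2\}$, outputs $\{0,1\}$, $\mathsf q(x,y)=e^{xy}$, and $(P_0(1),P_1(1),P_2(1))=(0.9,\,0.1,\,0.5)$. For every warden that satisfies the conditions above, $\mathsf C_{\mathsf q,\delta}>0$ and $\mathsf C^0_{\mathsf q,\delta}=0$. This cannot happen with an optimal decoder, for which a sufficiently noisy warden always permits keyless communication.

Both statements are proved in Appendix C.

## V. Proof of Theorem 1 (Upper Bound)

Fix a sequence of codes that achieves $(R,R_K)$. Write
$$\bar w\triangleq\mathbb E[\mathrm{wt}(\mathbf X)],\quad D_1\triangleq\mathbb D(P_1\|P_0),\quad \Delta\triangleq\max\ell-\min\ell,\quad \omega\triangleq1/\min_yP_0(y).$$
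Constants $c_1,c_2,\dots$ depend only on the receiver. We use three standard facts [3], [4]:
$$\bar w\le(t_\delta+o(1))\sqrt n, \tag{10}$$
$$\bar w\,d\le\log|\mathcal M|+\log|\mathcal K|+\delta_n, \tag{11}$$
$$(1-\epsilon_n)\log|\mathcal M|\le\bar wD_1+\log2. \tag{12}$$
The first follows from $\delta_n\ge\sum_i\phi_Q(\mathbb P(X_i=1))\ge n\phi_Q(\bar w/n)$. The second follows from (2), and the third from (2) and Fano's inequality.

Let $T\triangleq(K,\mathrm{wt}(\mathbf X))$. Codewords with the same value of $T$ have equal weight and compete at the decoder. Moreover,
$$\mathbb E_T\,\mathbb D(P_{\mathbf Z|T}\|Q_0^{\otimes n})=\delta_n+I(T;\mathbf Z)\le\Xi\triangleq\delta_n+\log|\mathcal K|+\log(n+1).$$

### A. From the warden to a test channel

Let $V\neq P_0$ be a distribution on the receiver's output alphabet. Let $\tilde{\mathbf Y}$ be the output of the test channel $(P_0,V)$ with input $\mathbf X$, and put $p_i\triangleq\mathbb P(X_i=1\mid T,\tilde Y_1^{i-1})$.

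**Lemma 1.** *If $\phi_V\le\phi_Q$ on $[0,1]$, then*
$$2\tau_V^2\sum_i\mathbb E[p_i^2]\le\sum_i\mathbb E[\phi_V(p_i)]=\mathbb E_T\,\mathbb D(P_{\tilde{\mathbf Y}|T}\|P_0^{\otimes n})\le\Xi. \tag{13}$$

*Proof.* The first step is (1), and the second is the chain rule. For the last, condition on $T$, and take $\tilde{\mathbf Y}$ and $\mathbf Z$ independent given $\mathbf X$. Let $H_i$ be the divergence of the law of $(\tilde Y_1^i,Z_{i+1}^n)$ from $P_0^{\otimes i}\otimes Q_0^{\otimes(n-i)}$. Let $u_i\triangleq\mathbb P(X_i=1\mid\tilde Y_1^{i-1},Z_{i+1}^n)$. Applying the chain rule with coordinate $i$ last gives
$$H_{i-1}-H_i=\mathbb E[\phi_Q(u_i)-\phi_V(u_i)]\ge0 .$$
Hence $H_n\le H_0$. Averaging over $T$ completes the proof. ∎

### B. A competitor in the background noise

The next lemma bounds the score that any codeword can obtain on the test output.

**Lemma 2.** *Let $\mathbf A$ be jointly distributed with $(T,\tilde{\mathbf Y})$ in any way such that $P_{\mathbf A|T}=P_{\mathbf X|T}$. Then*
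$$\mathbb E[S(\mathbf A,\tilde{\mathbf Y})]\le\bar w(\mu+\epsilon_n\Delta)+\Delta\sum_i\mathbb E\big[p_i^2+(\omega-1)A_ip_i\big]. \tag{14}$$

*Proof.* We first turn $\tilde{\mathbf Y}$ into pure noise $\mathbf Y^0$. Given $(T,\tilde Y_1^{i-1})$, the law of $\tilde Y_i$ is $V^{(i)}\triangleq(1-p_i)P_0+p_iV$. Using fresh randomness, set $Y_i^0=\tilde Y_i$ with probability $\min\{1,P_0(\tilde Y_i)/V^{(i)}(\tilde Y_i)\}$. Otherwise draw $Y^0_i$ from the normalization of $[P_0-V^{(i)}]^+$.

Given $T$ and the earlier coordinates of both sequences, $Y_i^0$ has law $P_0$. Hence $\mathbf Y^0\sim P_0^{\otimes n}$, independently of $T$. Since $V^{(i)}/P_0\le1+(\omega-1)p_i$, we also have
$$\mathbb P(Y_i^0\ne\tilde Y_i\mid T,\tilde{\mathbf Y},\mathbf A)\le(\omega-1)p_i .$$

Next we transmit another codeword over this noise. Draw $M'$ from $P_{M|T}$, independently of everything else given $T$, and let $\mathbf B\triangleq\mathbf x(M',K)$. Set $Y_i=Y_i^0$ where $B_i=0$, and draw $Y_i$ afresh from $P_1$ where $B_i=1$. Then $(M',K,\mathbf Y)$ has the law of the message, key and output in the actual system. In particular, $\mathbb E[S(\mathbf B,\mathbf Y)]=\bar w\mu$.

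The word $\mathbf A$ is a codeword with the same key and weight as $\mathbf B$. Therefore $S(\mathbf A,\mathbf Y)-S(\mathbf B,\mathbf Y)$ is at most $\Delta\,\mathrm{wt}(\mathbf B)$, and it is positive only when the decoder errs. This gives
$$\mathbb E[S(\mathbf A,\mathbf Y)]\le\bar w(\mu+\epsilon_n\Delta).$$
Finally,
$$S(\mathbf A,\tilde{\mathbf Y})-S(\mathbf A,\mathbf Y)\le\Delta\sum_iA_i\big(B_i+\mathbb 1\{Y_i^0\ne\tilde Y_i\}\big),$$
and $\mathbb E[A_iB_i]=\mathbb E[\mathbb P(X_i=1|T)^2]\le\mathbb E[p_i^2]$ by Jensen's inequality. Taking expectations proves (14). ∎

### C. The case $\rho>1$

Since $P_*$ has full support, there is $\eta_0>0$ such that $V=P_0+(1+\eta)(P_*-P_0)$ is a distribution of full support for all $\eta\in[0,\eta_0]$. The function $\phi_*$ extends smoothly to $[0,1+\eta_0]$, where $\phi_*'(p)\le c_1p$. Together with (1), this gives
$$\phi_V(p)=\phi_*((1+\eta)p)\le(1+c_2\eta)\phi_*(p),\qquad p\in[0,1].$$
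Choose $\eta=\min\{\eta_0,(\rho-1)/c_2\}$. Then $\phi_V\le\phi_Q$, $\tau_V\ge\tau_*$, and $\mu_V-\mu=\eta(\mu-\mu_0)$.

Apply Lemma 2 with $\mathbf A=\mathbf X$. The left side of (14) is $\bar w\mu_V$, and $\mathbb E[X_ip_i]=\mathbb E[p_i^2]$. By Lemma 1,
$$\bar w\big[\eta(\mu-\mu_0)-\epsilon_n\Delta\big]\le\frac{\omega\Delta}{2\tau_*^2}\,\Xi .$$
By (12), $\liminf\bar w/\sqrt n\ge R/D_1$, while $\limsup\Xi/\sqrt n\le R_K$. Hence
$$R_K\ge\frac{2\tau_*^2(\mu-\mu_0)}{\omega\Delta D_1}\,\eta R,$$
which proves part 1.

### D. The case $\rho\le1$

The following lemma turns excess throughput into excess score. It is an instance of the genie method [15]. Let $v>0$ be the smallest entry of $P_0$ and $P_*$.

**Lemma 3.** *Let $V$ be a mixture of $P_0$ and $P_*$, and let $0<\zeta\le v/2$. There are a number $\nu\ge0$ and a word $\mathbf A$, jointly distributed with $(T,\mathbf X,\tilde{\mathbf Y})$, such that $P_{\mathbf A|T}=P_{\mathbf X|T}$ and*
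$$\mathbb E[S(\mathbf A,\tilde{\mathbf Y})]=\bar w\mu_V+\zeta\Delta\nu, \tag{15}$$
$$(1-\epsilon_n)\log|\mathcal M|\le\bar w(\Gamma+c_3\zeta)+c_4\sqrt{\bar w\nu}+\log(2n+2). \tag{16}$$

*Proof.* Let $y_+$ maximize $\ell$ and let $y_-$ minimize it. Send $\mathbf X$ through the channel
$$P_0'\triangleq\frac{P_0-\zeta\mathbf 1_{y_+}}{1-\zeta},\qquad P_1'\triangleq\frac{V-\zeta\mathbf 1_{y_-}}{1-\zeta},$$
and call the output $\mathbf G$. Independently for each $i$, set $\tilde Y_i=G_i$ with probability $1-\zeta$. Otherwise set $\tilde Y_i=y_+$ if $X_i=0$, and $\tilde Y_i=y_-$ if $X_i=1$. This realizes the test channel $(P_0,V)$.

Draw $\mathbf A$ from $P_{\mathbf X|T,\mathbf G}$, independently of everything else given $(T,\mathbf G)$. Put
$$\pi_i\triangleq\mathbb P(X_i=1\mid T,\mathbf G),\qquad\nu\triangleq\sum_i\mathbb E[\pi_i(1-\pi_i)].$$
Given $(T,\mathbf G)$, the events $(A_i,X_i)=(1,0)$ and $(A_i,X_i)=(0,1)$ each have probability $\pi_i(1-\pi_i)$. The conditional mean of $\ell(\tilde Y_i)$ on the first event exceeds that on the second by $\zeta\Delta$. Hence $\mathbb E[S(\mathbf A,\tilde{\mathbf Y})-S(\mathbf X,\tilde{\mathbf Y})]=\zeta\Delta\nu$, which is (15).

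Now let $\mathbf Y$ be the true channel output, independent of $\mathbf G$ given $\mathbf X$. The weight takes at most $n+1$ values, so Fano's inequality gives
$$(1-\epsilon_n)\log|\mathcal M|-\log(2n+2)\le I(\mathbf X;\mathbf Y|T)\le I(\mathbf X;\mathbf G|T)+I(\mathbf X;\mathbf Y|T,\mathbf G).$$
By (2), the first term on the right is at most $\bar w\,\mathbb D(P_1'\|P_0')$. The divergence is Lipschitz on distributions whose entries are at least $v/2$, so
$$\mathbb D(P_1'\|P_0')\le\mathbb D(V\|P_0)+c_3\zeta\le\Gamma+c_3\zeta .$$
The second term is at most $\sum_i\mathbb E[I(\pi_i)]$, where $I(\pi)$ is the mutual information of $(P_0,P_1)$ with a $\mathrm{Bern}(\pi)$ input. We have $I(\pi)\le\pi D_1$. The binary entropy bound also gives $I(\pi)\le2\sqrt{\pi(1-\pi)}$. Using the former for $\pi\le1/2$ and the latter otherwise, we get $I(\pi)\le c_4\pi\sqrt{1-\pi}$. Since $\sum_i\mathbb E[\pi_i]=\bar w$, the Cauchy–Schwarz inequality yields (16). ∎

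To prove part 2, let $R_K=0$, so that $\Xi=o(\sqrt n)$. Take $V=(1-\rho)P_0+\rho P_*$. By convexity, $\phi_V(p)=\phi_*(\rho p)\le\rho\phi_*(p)\le\phi_Q(p)$. Lemma 1 gives $\sum_i\mathbb E[p_i^2]=o(\sqrt n)$. For the word $\mathbf A$ of Lemma 3, the Cauchy–Schwarz inequality and (10) then give
$$\sum_i\mathbb E[A_ip_i]\le\Big(\bar w\sum_i\mathbb E[p_i^2]\Big)^{1/2}=o(\sqrt n).$$
We have $\mu-\mu_V\le(1-\rho)\Delta$. Comparing (14) with (15) therefore shows that $\zeta\nu\le(1-\rho)\bar w+o(\sqrt n)$. For each fixed $\zeta$, (16) becomes
$$\log|\mathcal M|\le\bar w\Big[\Gamma+c_3\zeta+c_4\sqrt{(1-\rho)/\zeta}\Big]+o(\sqrt n).$$
If $\rho<1$, choose $\zeta=\frac v2(1-\rho)^{1/3}$. If $\rho=1$, let $\zeta\to0$ after $n\to\infty$. In both cases, for a suitable $C$,
$$\log|\mathcal M|\le\bar w\,\bar\Gamma+o(\sqrt n).$$
By (10), $R\le t_\delta\bar\Gamma$. If $d>\bar\Gamma$, then (11) forces $\bar w=o(\sqrt n)$, so no positive $R$ is achievable. This completes the proof of Theorem 1. ∎

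## VI. Proof of Theorem 3 (Lower Bound)

Decreasing $a$ strengthens the claim, so we assume $a<\min\{pg(p),\phi_*(p)\}$. Let $F\triangleq1-p+pL_*$ and $J(\sigma)\triangleq\log\mathbb E_{P_0}[F^\sigma]$. Since $J(1)=0$ and $J'(1)=\phi_*(p)$, we can choose $\sigma\in(0,1)$ close to one, and then $b>0$, such that
$$pb+(1-\sigma)(\phi_*(p)-a)+J(\sigma)<0. \tag{17}$$
Define the positive rates
$$r_0\triangleq\phi_*(p)-a+pb,\qquad r_1\triangleq p\Gamma-\phi_*(p)+a,$$
whose sum is $p(\Gamma+b)$. Choose $r_K\ge0$ such that
$$r_0+r_K>\phi_Q(p),\qquad r_0+r_1+r_K>pd. \tag{18}$$
Under the last two conditions of the theorem, we take $r_K=0$. Below, $\eta>0$ is a sufficiently small constant.

### A. Code construction

Let $w\triangleq\lfloor t_\delta\sqrt n\rfloor$ and $N\triangleq\lceil w/p\rceil$. For each of $\lceil e^{Nr_K}\rceil$ keys, draw $\lceil e^{Nr_0}\rceil$ *clouds*, which are independent uniform $N$-subsets of $\{1,\dots,n\}$. Within each cloud, draw $\lceil e^{Nr_1}\rceil$ codewords as independent uniform $w$-subsets. The throughput tends to $t_\delta(\Gamma+b)$.

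A uniform $w$-subset of a cloud is an i.i.d. $\mathrm{Bern}(p)$ subset conditioned on an event of probability $e^{-o(N)}$. Hence, for a codeword $\mathbf X$ in a cloud $U$ and any numbers $u_i\ge0$,
$$\mathbb E\Big[\prod_{i\in\mathbf X}u_i\,\Big|\,U\Big]\le e^{o(N)}\prod_{i\in U}(1-p+pu_i). \tag{19}$$

### B. Analysis of the average probability of error

All codewords have the same weight, so the decoder maximizes $\prod_{i\in\mathbf x}L_*(Y_i)$. Suppose that $\mathbf X\subset U$ is sent. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$,
$$\sum_{i\in\mathbf X}\log L_*(Y_i)\ge N(p\Gamma-\eta),\qquad\sum_{i\in U}\log F(Y_i)\le N(\phi_*(p)-pg(p)+\eta).$$
We bound the probability of an error on this event.

By (19) and Markov's inequality, another codeword in $U$ reaches the value $e^{N(p\Gamma-\eta)}$ with probability at most $\exp\{N(a-pg(p)+2\eta+o(1))\}$. This is $e^{-\Omega(N)}$.

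Now consider another cloud $U'$. Given $(U',\mathbf Y)$, the probability that one of its codewords reaches this value is at most
$$\Big[e^{N(r_1-p\Gamma+\eta+o(1))}\prod_{i\in U'}F(Y_i)\Big]^\sigma,$$
because $\min\{1,u\}\le u^\sigma$. With $\kappa\triangleq\max\{1,\mathbb E_{P_1}[F^\sigma]/\mathbb E_{P_0}[F^\sigma]\}$, we have
$$\mathbb E\prod_{i\in U'}F(Y_i)^\sigma\le e^{NJ(\sigma)}\,\mathbb E\big[\kappa^{|U'\cap\mathbf X|}\big]\le e^{NJ(\sigma)}\big(1+(\kappa-1)N/n\big)^w=O\big(e^{NJ(\sigma)}\big).$$
The middle step holds because $U'$ contains a given $j$-set with probability at most $(N/n)^j$. A union bound over the clouds gives an exponent equal to the left side of (17) plus $\sigma\eta$. The expected average error probability is therefore $e^{-\Omega(N)}$.

### C. Analysis of the output distribution

We use a second-moment argument for superposition codebooks, as in [19]. Let $L_Q\triangleq Q_1/Q_0$ and $\lambda_{\mathbf x}(\mathbf z)\triangleq\prod_{i\in\mathbf x}L_Q(z_i)$. Let $\bar\lambda\triangleq\mathbb E[\lambda_{\mathbf X}]$, so that $\bar Q\triangleq\bar\lambda\,Q_0^{\otimes n}$ is the warden's output law for a uniform $w$-subset of $\{1,\dots,n\}$. Call $(U,\mathbf X,\mathbf z)$ *typical* if
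$$\lambda_{\mathbf X}(\mathbf z)\le e^{N(pd+\eta)}\quad\text{and}\quad\prod_{i\in U}\big(1-p+pL_Q(z_i)\big)\le e^{N(\phi_Q(p)+\eta)} .$$
When $\mathbf X$ is sent, the triple is typical with probability $1-e^{-\Omega(N)}$, by Hoeffding's inequality.

Fix $\mathbf z$ and put $\xi\triangleq\lambda_{\mathbf X}(\mathbf z)\mathbb 1\{\text{typical}\}$. Then $\mathbb E[\xi]\le\bar\lambda(\mathbf z)$ and $\xi\le e^{N(pd+\eta)}$. By (19), also $\mathbb E[\xi|U]\le e^{N(\phi_Q(p)+\eta+o(1))}$. By the law of total variance, the average of $\xi$ over the whole codebook has variance at most
$$\Big(e^{N(pd+\eta-r_0-r_1-r_K)}+e^{N(\phi_Q(p)+\eta-r_0-r_K+o(1))}\Big)\bar\lambda(\mathbf z).$$
By (18), this is $e^{-\Omega(N)}\bar\lambda(\mathbf z)$. Take square roots, integrate against $Q_0^{\otimes n}$, and add twice the atypical probability. This gives $\mathbb E\|P_{\mathbf Z}-\bar Q\|_1=e^{-\Omega(N)}$.

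It remains to bound the divergence of $\bar Q$. A uniform $w$-subset is a randomly permuted PPM word with $w$ slots of length $m\triangleq\lfloor n/w\rfloor$. Let $\bar L$ be the average of $m$ independent copies of $L_Q$ under $Q_0$. Convexity and the inequality $(1+u)\log(1+u)\le u+u^2/2+|u|^3$ for $u\ge-1$ give
$$\mathbb D(\bar Q\|Q_0^{\otimes n})\le w\,\mathbb E[\bar L\log\bar L]\le\frac{w\,\chi_2(Q_1\|Q_0)}{2m}+O(wm^{-3/2})=\delta+o(1).$$

### D. Expurgation

Choose a codebook whose average error probability and distance $\|P_{\mathbf Z}-\bar Q\|_1$ are both at most $\gamma^4$, where $\gamma=e^{-\Omega(N)}$. Delete the keys whose average error exceeds $\gamma^2$. For each remaining key, delete the $\lceil\gamma|\mathcal M|\rceil$ worst messages. The maximal error is now at most $\gamma$.

Only a fraction $e^{-\Omega(N)}$ of the codebook has been removed. Thus the throughput is unchanged, and the output law is still within $e^{-\Omega(N)}$ of $\bar Q$. An $L_1$ change of size $u\le1/2$ alters the divergence from $Q_0^{\otimes n}$ by $O(nu+u\log(1/u))$. Hence $\limsup\delta_n\le\delta$, which completes the proof. ∎

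## Appendix A: Proof of Theorem 2

*Part 1.* The first claim is (5). For the second, fix $p\in(0,1)$ and define
$$\psi_p(u)\triangleq(1-p)\log(1-p)+p+p\int_0^1\log(1-p+pte^u)\,dt .$$
The function $f(x)=(1-p+px)\log(1-p+px)$ satisfies $f(x)=f(0)+x\int_0^1f'(tx)\,dt$. Hence every channel $(P_0,V)$ with likelihood ratio $L=V/P_0$ satisfies
$$\phi_V(p)=\mathbb E_{P_0}[f(L)]=\mathbb E_V[\psi_p(\log L)].$$
The function $\psi_p$ is increasing and strictly convex, while $x\mapsto\psi_p(\log x)$ is concave. Two applications of Jensen's inequality give
$$\psi_p\big(\mathbb D(V\|P_0)\big)\le\phi_V(p)\le\psi_p\big(\log(1+\chi_2(V\|P_0))\big). \tag{20}$$
The left inequality is an equality if and only if $L$ is constant on the support of $V$.

Suppose that $d\ge\Gamma_2$. Applying (20) to the warden and to the tilted channel gives $\phi_Q(p)\ge\psi_p(d)\ge\psi_p(\Gamma_2)\ge\phi_*(p)$. Thus $\rho\ge1$ and $d>\Gamma$. Theorem 1 then gives $\mathsf C^0_{\mathsf q,\delta}=0$, by part 1 if $\rho>1$ and by part 2 if $\rho=1$.

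*Part 2.* Substitute $\rho=d/\Gamma$ in Theorem 1 and use (5). This proves every claim, except that the lower bound on $R_K/R$ is $c\min\{d/\Gamma-1,1\}$. For $d\le2D_1$, this bound is at least $\frac{c\Gamma}{2D_1}(d/\Gamma-1)$. For $d>2D_1$, (11) and (12) give $R_K/R\ge d/D_1-1\ge\frac{\Gamma}{2D_1}(d/\Gamma-1)$.

*Part 3.* Put $k\triangleq\tau_*^2/\Gamma\le1/2$ and $p_0\triangleq\Gamma/(4\chi_*)\le1/4$. Condition (8) reads $\mathbb D(Q_0\|Q_1)\le kp_0d$. By the Cauchy–Schwarz inequality,
$$\phi_*''(p)=\sum_y\frac{(P_*(y)-P_0(y))^2}{(1-p)P_0(y)+pP_*(y)}\ge4\tau_*^2 ,$$
and so $\phi_*(p)/\Gamma\le p-kp(1-p)$. By (2), $pd-\phi_Q(p)$ is the warden's mutual information, which is at most $(1-p)\mathbb D(Q_0\|Q_1)$. Therefore
$$\phi_Q(p)/d\ge p-kp_0(1-p).$$
This proves (7) for $p\ge p_0$. It also shows that $\phi_Q(p_0)\ge dp_0/2$.

For $p\le p_0$ and $t\in[0,1]$, the mixture of $Q_0$ and $Q_1$ with weight $tp$ is pointwise at most twice the mixture with weight $tp_0$. Hence $\phi_Q''(tp)\ge\phi_Q''(tp_0)/2$. Since $\phi_Q(p)/p^2=\int_0^1(1-t)\phi_Q''(tp)\,dt$, we obtain
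$$\frac{\phi_Q(p)}d\ge\frac{p^2\phi_Q(p_0)}{2p_0^2\,d}\ge\frac{p^2}{4p_0}=\frac{\chi_*p^2}\Gamma\ge\frac{\phi_*(p)}\Gamma .$$

For the Bernoulli warden with $\alpha<\beta\le1/2$, we have $\mathbb D(Q_0\|Q_1)\le2\beta$ and $d\ge\beta(\log(\beta/\alpha)-1)$. So (8) holds when $\beta/\alpha$ is large. Letting $\alpha\to0$ with $\beta$ fixed makes $d$ arbitrarily large, and erasures then give every smaller value. ∎

## Appendix B: Proofs of Corollary 1 and Theorem 4

*Corollary 1.* The ratio $L_*$ is not constant, so (20) gives $\psi_p(\Gamma)<\phi_*(p)$. Let $a$ be half of this gap, and take $b$ from Theorem 3. Decrease $b$ until $\psi_p(\Gamma+b)\le\phi_*(p)-a$. The warden in part 1 has $\phi_Q(p)=\psi_p(d)$, so it meets both conditions of Theorem 3. Part 2 follows from Theorem 2 and the bound $\mathsf C_{\mathsf q,\delta}\ge t_\delta(\Gamma+b)$. ∎

*Theorem 4.* Let $P_\pm$ be the distribution on the two extreme outputs whose mean score is $\ell(y_\circ)$. The laws $P_*$ and $P_1$ have the same mean score, so
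$$P_*-P_1=h\,(P_\pm-\mathbf 1_{y_\circ}),\qquad h\triangleq P_1(y_\circ)-P_*(y_\circ).$$
If the warden is sensitive, then $d_{\rm crit}=\Gamma$ by Theorem 2.

Suppose that the warden is not sensitive and $h>0$. Strict convexity of the integrand in (9) gives $g(p)>0$ for all $p\in(0,1)$. Choose $p\in(0,1)$ with $\Gamma\phi_Q(p)/d<\phi_*(p)$, and let $a$ be half of this gap. For $\theta$ slightly above $\Gamma/d$, the warden $Q^\theta$ meets both conditions of Theorem 3. Hence $d_{\rm crit}>\Gamma$.

Suppose finally that $h\le0$. In this case the genie method and counting suffice. Apply Lemma 3 with $V=P_*$. At each position with $X_i=1$ and $\tilde Y_i=y_\circ$, redraw the symbol from $P_\pm$ with probability $|h|/P_*(y_\circ)$. The result $\mathbf Y$ is a true channel output for $\mathbf X$, and the redrawing changes no expected score. As in Lemma 2, reliability gives
$$\zeta\Delta\nu=\mathbb E[S(\mathbf A,\mathbf Y)-S(\mathbf X,\mathbf Y)]\le\epsilon_n\Delta\bar w .$$
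Substitute this in (16), and let $\zeta\to0$ after $n\to\infty$. We get $\log|\mathcal M|\le\bar w\Gamma+o(\sqrt n)$. By (11), the keyless capacity is zero against every warden whose divergence exceeds $\Gamma$. Hence $d_{\rm crit}=\Gamma$. ∎

## Appendix C: Proofs of Theorem 5 and Example 2

We first extend the converse. Suppose that $V_0=P_0$, that $\mathbb E_{V_x}[\ell_x]\ge\mu_x+\gamma$ for some $\gamma>0$ and all $x\neq0$, and that
$$\mathbb D\Big(\sum_x\pi(x)V_x\Big\|P_0\Big)\le\mathbb D\Big(\sum_x\pi(x)Q_x\Big\|Q_0\Big)\quad\text{for every input law }\pi. \tag{21}$$
We claim that $\mathsf C^0_{\mathsf q,\delta}=0$.

Consider codes with $R_K=0$. Let $T$ consist of the key and the type of $\mathbf X$, so that $\Xi\triangleq\delta_n+H(T)=o(\sqrt n)$. Since $Q_0$ is not a mixture of the other output laws, Pinsker's inequality bounds the right side of (21) below by $c_Q(1-\pi(0))^2$ for some $c_Q>0$. Applying this to each coordinate, first without and then with conditioning on $T$, gives
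$$\bar w=O(\sqrt n),\qquad\sum_i\mathbb E\big[\mathbb P(X_i\ne0|T)^2\big]=o(\sqrt n).$$

Let $\tilde{\mathbf Y}$ be the output of the test channel $\{V_x\}$, and let $V^{(i)}$ be the law of $\tilde Y_i$ given $(T,\tilde Y_1^{i-1})$. The proof of Lemma 1 applies with (21) in place of $\phi_V\le\phi_Q$. With Pinsker's inequality, it gives $\sum_i\mathbb E\|V^{(i)}-P_0\|_1^2\le2\Xi$.

Now run the coupling of Lemma 2 with $\mathbf A=\mathbf X$, drawing $Y_i$ from $P_{B_i}$ wherever $B_i\neq0$. The probability that $Y_i^0\neq\tilde Y_i$ is at most $\omega\|V^{(i)}-P_0\|_1$. By the Cauchy–Schwarz inequality, the expected number of pulses of $\mathbf A$ affected in this way is at most $\omega\sqrt{2\bar w\Xi}=o(\sqrt n)$. The expected overlap of the supports of $\mathbf A$ and $\mathbf B$ is also $o(\sqrt n)$. For the score $S(\mathbf x,\mathbf y)=\sum_{i:x_i\ne0}\ell_{x_i}(y_i)$, it follows that
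$$\gamma\bar w-o(\sqrt n)\le\mathbb E[S(\mathbf A,\mathbf Y)-S(\mathbf B,\mathbf Y)]\le2\epsilon_n\bar w\max_{x,y}|\ell_x(y)| .$$
Thus $\bar w=o(\sqrt n)$. Fano's inequality gives $\log|\mathcal M|=O(\bar w+1)$, which proves the claim.

*Part 1.* If $d_x\le\Gamma_x$, apply (5) to the inputs $\{0,x\}$. Conversely, suppose that $d_x>\Gamma_x$ for all $x\neq0$. Tilting $P_0$ slightly beyond the maximizer in the definition of $\Gamma_x$ gives $V_x$ with $\mathbb E_{V_x}[\ell_x]>\mu_x$ and $e_x\triangleq d_x-\mathbb D(V_x\|P_0)>0$.

Let the warden observe the output of $\{V_x\}$, together with one conditionally independent bit for each $x\ne0$. The bit for $x$ equals $1$ when $x$ is sent and is $\mathrm{Bern}(e^{-e_x})$ otherwise. This warden has divergences $d_x$, and the extra bits ensure that $Q_0$ is not a mixture of the other laws. Data processing gives (21).

*Part 2.* If $\mu_x>\mathbb E_{P_0}[\ell_x]$ for some $x$, then $\Gamma_x>0$, and part 1 applies to a warden with enough erasures. Otherwise, let $y_x$ maximize $\ell_x$, and put $V_x=(1-\eta)P_0+\eta\mathbf 1_{y_x}$. Then $\mathbb E_{V_x}[\ell_x]>\mu_x$. The left side of (21) is at most $\omega\eta^2(1-\pi(0))^2$. So, for any given warden, (21) holds when $\eta$ is small. ∎

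*Example 2.* Part 2 gives $\mathsf C^0_{\mathsf q,\delta}=0$. On the inputs $\{1,2\}$, the channel and metric matrices both have positive determinant, so the mismatch capacity of this binary channel equals its positive Shannon capacity [8]. Take a reliable code of positive rate and length $N=\lfloor t\sqrt n\rfloor$ on these inputs. Divide the block into $N$ slots of length $m=\lfloor n/N\rfloor$, and let the key choose where each code symbol is placed in its slot. Reliability does not depend on the key.

Let $\chi\triangleq\max_x\chi_2(Q_x\|Q_0)$, and draw $|\mathcal K|=\lceil(2+\chi)^N\rceil$ placements independently and uniformly. For each message, the inequality $\mathbb D\le\log(1+\chi_2)$ and Jensen's inequality bound the warden's expected divergence by
$$\log\big[(1+\chi/m)^N+(1+\chi)^N/|\mathcal K|\big]=\chi t^2+o(1).$$
By convexity, the same bound holds for a uniform message. Choosing $t=\sqrt{\delta/\chi}$ shows that $\mathsf C_{\mathsf q,\delta}>0$. ∎

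## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[2] P. H. Che, M. Bakshi, and S. Jaggi, "Reliable deniable communication: Hiding messages in noise," *Proc. IEEE ISIT*, 2013.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[5] Q. Zhang and V. Y. F. Tan, "Covert communication with mismatched decoders," arXiv:2111.05665, 2021.

[6] A. Bounhar, M. Sarkiss, and M. Wigger, "Whispering secrets in a crowd: Leveraging non-covert users for covert communications," arXiv:2408.12962, 2024.

[7] M. R. Bloch and S. Guha, "Optimal covert communications using pulse-position modulation," *Proc. IEEE ISIT*, 2017.

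[8] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, 1995.

[9] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inf. Theory*, 1994.

[10] A. Ganti, A. Lapidoth, and İ. E. Telatar, "Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit," *IEEE Trans. Inf. Theory*, 2000.

[11] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Multiuser random coding techniques for mismatched decoding," *IEEE Trans. Inf. Theory*, 2016.

[12] A. Somekh-Baruch, "On achievable rates and error exponents for channels with mismatched decoding," *IEEE Trans. Inf. Theory*, 2015.

[13] J. Scarlett, A. Somekh-Baruch, A. Martinez, and A. Guillén i Fàbregas, "A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2015.

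[14] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," *IEEE Trans. Inf. Theory*, 2021.

[15] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[16] N. Merhav, "Soft covering via hypothesis testing: Typical-code exponents and mismatched detection," arXiv:2606.08124, 2026.

[17] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[19] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.
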